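# Convolutional Landscapes under Weight Decay: Channel Thresholds for Typical and Worst-Case Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many channels a two-layer linear convolutional network needs before training with weight decay has no spurious solutions. The answer depends on whether the labels are typical or adversarial.

First, we prove a transfer theorem for low-rank factorizations with arbitrary measurements. For almost every label vector, critical points that make the same predictions are either all second-order stationary or all strict saddles. Neither the inputs nor the regularizer is perturbed.

Second, we combine this theorem with the shift structure of convolution. For signals with $R$ input channels and almost all labels, $R+1$ hidden channels make every second-order stationary point globally optimal, whatever the kernel size $K$. For $K\ge3$, $R$ channels do not. For images with $K\times K$ kernels, $RK+1$ channels suffice, and $RK$ are necessary when $R\ge3$.

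Worst-case labels require many more channels. The threshold is exactly $\max\{2,(R-1)K+1\}$ for signals with $K\ge3$, and $\Theta(RK^d)$ in each fixed dimension $d\ge2$.

## 1 Introduction

Weight decay selects different predictors in different architectures, even when the architectures express the same functions. Linear convolutional networks are a basic model of this effect [9]. Jagadeesan, Razenshteyn and Gunasekar [10] described the minimum weight norm of a wide two-layer network by a semidefinite program. They hypothesized that the norm reached by gradient descent stops depending on the number $C$ of hidden channels once $C$ reaches the number $R$ of input channels. Their theorems concern global minimizers, so they do not say at which width training finds one. We answer this question for explicit weight decay.

The general theory of low-rank factorization does not answer it. Rank-deficient second-order stationary points are optimal [6, 11], which gives a guarantee once $C$ reaches the patch dimension $RK^d$. Guarantees at the smaller Barvinok–Pataki rank [1, 17] assume a generic or randomly perturbed cost matrix [2, 5, 8], or generic measurements [7], and they can fail without genericity [2, 16]. Here the cost matrix is fixed by weight decay and the measurements are constrained by convolution.

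The closest structured results concern sums of squares. Legat, Yuan and Parrilo [13] proved that rank two is benign for scalar univariate polynomials. Blekherman, Sinn, Velasco and Zhang [3] found spurious local minima for matrix polynomials on the boundary of the sum-of-squares cone.

Our analysis has two parts.

**1. Moving between critical points.** Many filter banks make the same predictions. We show that for almost all labels, second-order stationarity passes from one such critical point to all the others. We may therefore test optimality at the most convenient one.

**2. Using shifts to free a channel.** Shifting a filter leaves its spectrum unchanged. Under suitable rank conditions, a shift also preserves criticality, and this leads to a critical point with a redundant channel.

**Contributions.**

- **Transfer of stationarity.** Theorem 2 holds for every measurement map and every cost matrix, and needs only generic labels.
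- **Thresholds for typical labels.** The threshold is exactly $R+1$ for signals. For color images it is $RK$ or $RK+1$ (Theorems 5 and 9). Above it, gradient flow on the squared loss is optimal from almost every initialization (Corollary 6).
- **Thresholds for worst-case labels.** We find the exact threshold for signals and its order in every higher dimension (Theorem 11).

**Assumptions and scope.**

(i) **Architecture.** The network has one circular convolution of stride one, a linear activation and a dense readout.

(ii) **Loss.** The upper bounds hold for smooth convex losses in which the labels enter linearly. "Almost every" refers to Lebesgue measure, so it covers real-valued targets and soft class labels. Hard class labels are covered only by the worst-case upper bounds.

(iii) **Lower bounds.** These use one output, the squared loss and a sufficiently large input size. They produce true local minima.

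## 2 Model and Channel Thresholds

### 2.1 Intuition: Flat Directions between Filter Banks

Once the readout is optimized, the objective sees the filters only through their total power spectrum. Banks with the same spectrum therefore form a plateau. One part of a plateau can consist of local minima while another part has an exit. We will show that such a split among the critical points of a plateau requires exceptional labels.

### 2.2 Mathematical Formulation

Fix kernel sizes $K_1\ge\dots\ge K_d\ge2$ and put $P=\prod_iK_i$. A *signal* is a real Laurent polynomial in $z=(z_1,\dots,z_d)$, taken modulo $z_i^{D_i}=1$, where $D_i\ge K_i$. Norms and inner products are Euclidean on coefficients. For a matrix of Laurent polynomials, write $A^*(z)=A(z^{-1})^\top$.

Let $\mathcal F$ be the space of *filters*: vectors of $R$ real polynomials of degree less than $K_i$ in $z_i$. Its dimension is $RP$. A *bank* $U\in\mathcal F^C$ is a matrix whose $C$ columns are filters. The readout $V$ is a $C\times M$ matrix of signals.

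On input $x$, output $m$ is $\langle V_m,U^*x\rangle=\langle UV_m,x\rangle$, where $V_m$ is column $m$ of $V$. The training predictions are thus $\mathcal X(UV)\in\mathbb R^N$, for a linear map $\mathcal X$ determined by the inputs. We allow any linear $\mathcal X$. The objective is

$$
J(U,V)=L(UV)+\frac\lambda2\big(\|U\|^2+\|V\|^2\big),\qquad L(W)=\ell(\mathcal XW)-\langle y,\mathcal XW\rangle ,
$$

where $\lambda>0$ and $\ell$ is convex and $C^\infty$. Up to a constant, $\ell=\frac12\|\cdot\|^2$ gives the squared loss. Log-sum-exp, written in terms of logit differences, gives cross-entropy.

A *second-order stationary point* (SOSP) is a critical point with positive semidefinite Hessian. A point is *optimal* if it minimizes $J$ over networks of all widths. The landscape is *benign* if every SOSP is optimal.

Let $C_{\rm ae}$ be the least $C_0$ such that, for all $C\ge C_0$ and all $(D_i),M,\mathcal X,\ell,\lambda$, the landscape is benign for almost every $y$. Define $C_{\rm all}$ in the same way with "every $y$".

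## 3 Reduction to the Filter Spectrum

The *spectrum* of a bank is $S=UU^*$. It lies in the space $\mathcal E$ of $R\times R$ Laurent matrices $E=E^*$ whose exponents of $z_i$ have absolute value less than $K_i$. We have

$$
\dim\mathcal E=\tfrac12\Big(R^2\prod_i(2K_i-1)+R\Big).
$$

Write $E_0$ for the constant coefficient, so that $\|U\|^2=\operatorname{tr}S_0$. The derivative of the spectrum is $\partial_U\Delta=U\Delta^*+\Delta U^*$.

We first eliminate the readout. Li and Huang [14] use this elimination, together with stationarity under weight decay, to confine free features to a subspace determined by the residuals. Part (a) below is the convolutional form of that step. Condition (S) is the analogue of the condition in [3, Theorem 1.4].

**Lemma 1 (Spectral Reduction).** *For each $U$, the objective has a unique minimizer $V(U)$. The value $F(U)=J(U,V(U))$, the predictor $W=UV(U)$ and the gradient $G=\nabla L(W)$ depend only on $S$. Write $F(U)=f(S)$ and define*

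$$
T(E)=\frac\lambda2\operatorname{tr}E_0-\frac1{2\lambda}\langle G,EG\rangle,\qquad \tau(p,q)=\tfrac12T(pq^*+qp^*)\quad(p,q\in\mathcal F).
$$

*(a) $(U,V)$ is critical if and only if $V=V(U)$ and the columns of $U$ lie in $\ker\tau$.*

*(b) Every SOSP satisfies, for all $\Delta\in\mathcal F^C$,*

$$
\partial_U\Delta=0\ \Longrightarrow\ T(\Delta\Delta^*)\ge0,\ \text{ with equality only if the columns of }\Delta\text{ lie in }\ker\tau. \tag{S}
$$

*(c) A critical point with $\tau\succeq0$ is optimal. In particular, an SOSP with linearly dependent filters is optimal.*

*Proof.* **1. Elimination.** The objective is strongly convex in $V$, so $V(U)$ is unique and smooth. It satisfies $\lambda V=-U^*G$, and hence

$$
\lambda W+S\,\nabla L(W)=0 .
$$

Two solutions of this equation satisfy

$$
0\le\lambda\langle W-W',G-G'\rangle=-\langle G-G',S(G-G')\rangle .
$$

Since $S$ acts as a positive semidefinite operator, $S(G-G')=0$ and $W=W'$. The Jacobian $\lambda I+S\nabla^2L$ is invertible, so $W$ is locally a smooth function of $S$. Finally, $F=L(W)+\frac1{2\lambda}\langle G,SG\rangle+\frac\lambda2\operatorname{tr}S_0$.

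**2. Derivatives.** The envelope theorem gives $dF(U)[\Delta]=T(\partial_U\Delta)=2\sum_c\tau(u_c,\Delta_c)$, which proves (a). If $\partial_U\Delta=0$, then $T$ is constant to first order along $U+t\Delta$. Thus

$$
d^2F(U)[\Delta,\Delta']=2\sum_c\tau(\Delta_c,\Delta'_c)\quad\text{for every }\Delta'.
$$

At an SOSP of $J$, the Hessian of $F$ is positive semidefinite. A vector on which a positive semidefinite form vanishes lies in its kernel. This proves (b).

**3. Optimality.** Let $(U',V')$ have any width, and let $S'$ be its spectrum. Convexity of $L$, followed by minimization over $V'$, gives

$$
J(U',V')\ge L(W)-\langle G,W\rangle+T(S'),
$$

with equality at $(U,V(U))$. Criticality gives $T(S)=0$, and $\tau\succeq0$ gives $T(S')\ge0$. If $Ue=0$ for a unit vector $e\in\mathbb R^C$, then (S) with $\Delta=pe^\top$ gives $\tau(p,p)\ge0$ for every $p$. ∎

## 4 Transfer of Second-Order Stationarity

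This section does not use convolution. Let $\mathcal A$ be any linear map from symmetric $m\times m$ matrices to $\mathbb R^N$, and let $A_0$ be any symmetric matrix. For $Y\in\mathbb R^{m\times C}$, set

$$
J_y(Y)=\ell\big(\mathcal A(YY^\top)\big)-\langle y,\mathcal A(YY^\top)\rangle+\langle A_0,YY^\top\rangle .
$$

Our network has this form with $A_0=\frac\lambda2I$. Column $c$ of $Y$ stacks the filter and the readout weights of channel $c$.

**Theorem 2 (Transfer).** *For almost every $y$, the following holds. If $Y$ is an SOSP of $J_y$, and $Y'\in\mathbb R^{m\times C}$ is a critical point with $\mathcal A(Y'Y'^\top)=\mathcal A(YY^\top)$, then $Y'$ is an SOSP.*

*Proof.* **1. Both critical points move with the labels.** For $\rho\in\mathbb R^N$, let $Q(\rho)=2(A_0+\mathcal A^\top\rho)$. Consider the real algebraic set

$$
\mathcal Z=\{(Y,Y',\rho):\ Q(\rho)Y=Q(\rho)Y'=0,\ \ \mathcal A(YY^\top)=\mathcal A(Y'Y'^\top)\}.
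$$

It is a finite union of smooth manifolds [4]. By Sard's theorem, almost every $y$ is a regular value, on each of these manifolds, of the map

$$
(Y,Y',\rho)\mapsto\nabla\ell\big(\mathcal A(YY^\top)\big)-\rho .
$$

Fix such a $y$ and a pair $Y,Y'$ as in the statement. With $\rho=\nabla\ell(\mathcal A(YY^\top))-y$, the triple lies in $\mathcal Z$ and maps to $y$. Hence there is a linear map $\dot y\mapsto(\dot Y,\dot Y',\dot\rho)$ into a tangent space of $\mathcal Z$ that is a right inverse of the differential.

Put $Q=Q(\rho)$, $B=\nabla^2\ell$ and $D\Delta=\mathcal A(Y\Delta^\top+\Delta Y^\top)$. Define $D'$ in the same way from $Y'$. The two Hessians are $H=Q+D^\top BD$ and $H'=Q+D'^\top BD'$, where $Q$ acts by left multiplication. Linearizing gives

$$
Q\dot Y=-D^\top\dot\rho,\qquad Q\dot Y'=-D'^\top\dot\rho,\qquad D\dot Y=D'\dot Y',\qquad BD\dot Y-\dot\rho=\dot y .
$$

Let $q(\Delta)=\langle\Delta,Q\Delta\rangle$. These equations imply

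$$
H\dot Y=D^\top\dot y,\qquad H'\dot Y'=D'^\top\dot y,\qquad q(\dot Y)=q(\dot Y')=-\langle\dot\rho,D\dot Y\rangle. \tag{1}
$$

They also show that $\dot Y$ is $q$-orthogonal to $\ker D$, and that $\dot Y'$ is $q$-orthogonal to $\ker D'$.

**2. Label motions produce every change of prediction.** Suppose $\dot y\in\operatorname{im}D$ and $D\dot Y=0$. Then $\langle\dot Y,H\dot Y\rangle=0$ by (1). Since $H\succeq0$, we get $D^\top\dot y=H\dot Y=0$, so $\dot y=0$. Therefore $\dot y\mapsto D\dot Y$ is a bijection of $\operatorname{im}D$.

**3. Label motions carry the whole negative index.** Given $\Delta$, choose $\dot y\in\operatorname{im}D$ with $D\dot Y=D\Delta$. This choice is linear in $\Delta$. On $\ker D$ the form $q$ agrees with the Hessian form, so

$$
q(\Delta)=q(\dot Y)+q(\Delta-\dot Y)\ge q(\dot Y)=q(\dot Y').
$$

Take a subspace of largest dimension on which $q$ is negative definite. The map $\Delta\mapsto\dot Y'$ sends it injectively onto another such subspace. On the $q$-orthogonal complement of the latter, $q$ is positive semidefinite and vanishes only on $\ker Q$. That complement contains $\ker D'$. Thus

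$$
\Delta\in\ker D'\ \Longrightarrow\ q(\Delta)\ge0,\ \text{ with equality only if }Q\Delta=0. \tag{2}
$$

**4. The image of $D'$ is no larger.** Let $\dot y\perp\operatorname{im}D$, so that $H\dot Y=0$. By (1), $\operatorname{im}D^\top\subseteq\operatorname{im}H$, and hence $\ker H\subseteq\ker D$. Therefore $D'\dot Y'=D\dot Y=0$ and $q(\dot Y')=0$. Now (2) gives $Q\dot Y'=0$, so $D'^\top\dot y=H'\dot Y'=0$. This proves $\operatorname{im}D'\subseteq\operatorname{im}D$.

**5. Conclusion.** By Steps 2 and 4, every $\Delta$ can be written as $\dot Y'+\Delta_0$ with $\Delta_0\in\ker D'$. By (1) and (2),

$$
\langle\Delta,H'\Delta\rangle=\langle\dot y,D'\dot Y'\rangle+q(\Delta_0)=\langle\dot Y,H\dot Y\rangle+q(\Delta_0)\ge0 .\qquad∎
$$

**Corollary 3 (Generic Labels Suffice).** *Fix any $\mathcal A$ and $A_0$, and suppose $C(C+1)/2>N$. For almost every $y$, every SOSP of $J_y$ is optimal over all widths.*

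*Proof.* Let $Y$ be an SOSP. There is a nonzero symmetric $Z$ with $\mathcal A(YZY^\top)=0$. Scale it so that its largest eigenvalue is $1$. Then $Y'=Y(I-Z)^{1/2}$ is critical, makes the same predictions, and satisfies $Y'e=0$ for some $e\ne0$. By Theorem 2 it is an SOSP. Testing its Hessian on $pe^\top$ gives $Q\succeq0$. By convexity, for $\tilde Y$ of any width,

$$
J_y(\tilde Y)-J_y(Y)\ge\tfrac12\langle Q,\tilde Y\tilde Y^\top-YY^\top\rangle\ge0.\qquad∎
$$

**Interpretation.** The generic-cost argument of [5] shows that the certificate $Q$ has a small kernel. Here its kernel may be large. What constrains the landscape is the response of the predictions to the labels, which the two critical points share.

## 5 The Landscape for Typical Labels

### 5.1 The Upper Bound

For signals, banks of full row rank need no genericity. The following matrix counterpart of [13] on the unit circle is proved in Appendix A.

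**Proposition 4 (Full-Rank Banks).** *Let $d=1$, $C>R$ and $\det(UU^*)\not\equiv0$. Let $T$ be any linear functional on $\mathcal E$, with associated form $\tau$. If the columns of $U$ lie in $\ker\tau$ and (S) holds, then $\tau\succeq0$.*

**Theorem 5 (Benign Width).** *Suppose*

$$
C>R\cdot\min\Big\{K_2\cdots K_d,\ \sqrt{\textstyle\prod_i(2K_i-1)}\Big\},
$$

*where the empty product is $1$. Then for all inputs and almost all labels, every SOSP is optimal.*

*Proof.* Take $y$ as in Theorem 2, and let $S$ be the spectrum of an SOSP. Let $\mathcal K$ be the compact set of banks with spectrum $S$ whose columns lie in $\ker\tau$. By Lemma 1, these banks give critical points with equal predictions and equal objective values. By Theorem 2, all of them are SOSPs. It suffices to prove that one is optimal.

**1. The square-root bound.** If $C>R\sqrt{\prod_i(2K_i-1)}$, then $C(C+1)/2>\dim\mathcal E$. For $U\in\mathcal K$, choose a symmetric $Z$ with $UZU^*=0$ and largest eigenvalue $1$. The bank $U(I-Z)^{1/2}$ lies in $\mathcal K$ and has dependent filters, so it is optimal.

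**2. Reduction to one dimension.** Now suppose $C>R':=RK_2\cdots K_d$. Collect the coefficients of the monomials in $z_2,\dots,z_d$. This writes each filter uniquely as $w\tilde u$, where $w$ is a fixed matrix of monomials and $\tilde u(z_1)$ is a one-dimensional filter with $R'$ rows. The functional $E\mapsto T(wEw^*)$ defines the same form $\tau$ and inherits (S). Equal one-dimensional spectra give equal $d$-dimensional spectra.

We may therefore write banks as $U=\sum_{j=0}^nU_jz^j$, with $z=z_1$, $n=K_1-1$ and $U_j\in\mathbb R^{R'\times C}$. Choose $U\in\mathcal K$ to minimize the *delay* $\sum_jj\|U_j\|^2$. If $U$ has rank $R'$ over $\mathbb R(z)$, then Proposition 4 and Lemma 1(c) finish the proof.

**3. A shift preserves criticality.** Otherwise $U_0$ and $U_n$ have rank at most $R'-1\le C-2$. Choose orthogonal unit vectors $e\in\ker U_0$ and $e'\in\ker U_n$. Put $u=Ue$, $u'=Ue'$ and $v=z^{-1}u$. Both $v$ and $zu'$ are filters. For

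$$
\Delta=v\,e'^\top-zu'\,e^\top
$$

we have

$$
U\Delta^*=u'v^*-vu'^*,\qquad \Delta\Delta^*=uu^*+u'u'^* .
$$

The first identity gives $\partial_U\Delta=0$. The second gives $T(\Delta\Delta^*)=0$, because $u,u'\in\ker\tau$. By (S), $v=\Delta e'$ lies in $\ker\tau$.

**4. A channel is redundant.** The bank $U+(v-u)e^\top$ has the same spectrum as $U$, so it lies in $\mathcal K$. Its delay is smaller by $\|u\|^2$. Minimality forces $Ue=0$, and Lemma 1(c) applies. ∎

Lowering the delay by a shift is a classical device in spectral factorization. Without the criticality constraint it yields the rank bound in the matrix Fejér–Riesz theorem [18], so that $R'$ channels attain the optimal *value*. Theorem 2 and Step 3 allow the same device to be used within the critical set.

**Corollary 6 (Gradient Flow).** *Assume the squared loss and the width bound of Theorem 5. For almost all labels, gradient flow converges to an optimal point from almost every initialization.*

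*Proof.* The objective is a coercive polynomial. Bounded trajectories of an analytic gradient flow converge [15], so each trajectory has a critical limit. For a $C^1$ map with everywhere invertible Jacobian, only a null set of points converge to fixed points at which the Jacobian has an eigenvalue of modulus greater than one [12]. Apply this to the time-one map of the flow. Almost every limit is then an SOSP, and Theorem 5 applies. ∎

### 5.2 Designing Labels

For lower bounds, take one output and let the inputs be the standard basis. Up to a constant, $L(W)=\frac12\|W-y\|^2$, and so

$$
f(S)=\frac\lambda2\Big[\langle y,(\lambda+S)^{-1}y\rangle+\operatorname{tr}S_0\Big].
$$

**Lemma 7 (Label Design).** *Let $\Phi$ be a linear functional on $\mathcal E$, and let the input size be sufficiently large. For every small $\epsilon>0$ there is a signal vector $a$ such that $\|Ea\|^2\ge\frac12\|E\|^2$ for all $E\in\mathcal E$, and such that the following holds. For any spectrum $S$, the labels $y=(\lambda+S)a$ give*

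$$
f(S')-f(S)=\frac\lambda2\Big[\epsilon\,\Phi(E)+\langle Ea,(\lambda+S')^{-1}Ea\rangle\Big],\qquad E=S'-S, \tag{3}
$$

*for every spectrum $S'$ of any width.*

*Proof.* Let $\operatorname{Toep}(E)$ be the matrix of the quadratic form $b\mapsto\langle b,Eb\rangle$ on filters. It determines $E$, and its trace is $P\operatorname{tr}E_0$. Hence, for a fixed symmetric matrix $\Gamma$,

$$
\tfrac12\operatorname{tr}E_0-\epsilon\Phi(E)=\Big\langle\frac{I}{2P}-\epsilon\Gamma,\operatorname{Toep}(E)\Big\rangle .
$$

For small $\epsilon$ the first matrix is positive definite. The right side then equals $\sum_{i=1}^{RP}\langle b_i,Eb_i\rangle$ for some filters $b_i$.

Let $a$ be a sum of widely separated translates of the $b_i$ and of the constant filters $e_1/\sqrt2,\dots,e_R/\sqrt2$. Then $\langle a,Ea\rangle=\operatorname{tr}E_0-\epsilon\Phi(E)$ and $\|Ea\|^2\ge\frac12\|E\|^2$. Substituting $y=(\lambda+S')a-Ea$ into $f(S')$ gives (3). ∎

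With $\Phi=0$, any prescribed spectrum is the unique optimal one. For images we use the following spectrum, constructed in Appendix B.

**Proposition 8 (An Incompressible Spectrum).** *Let $d=2$ and $k=K_2$. For $R\ge3$, some spectrum cannot be realized with fewer than $Rk$ channels. For $R\le2$, some spectrum cannot be realized with fewer than $Rk/2$ channels.*

### 5.3 Sharpness

**Theorem 9 (Thresholds for Typical Labels).**

*(a) If $d=1$ and $K\ge3$, then $C_{\rm ae}=R+1$.*

*(b) Let $d=2$ and $k=K_2$. Then $Rk\le C_{\rm ae}\le Rk+1$ for $R\ge3$, and $Rk/2\le C_{\rm ae}\le Rk+1$ for $R\le2$.*

*Proof.* The upper bounds follow from Theorem 5. For the lower bounds we exhibit suboptimal local minima for open sets of labels.

**1. Images.** Make the spectrum of Proposition 8 uniquely optimal. At any width too small to realize it, the minimum of $F$ is attained and is strictly suboptimal. The strict inequality persists for nearby labels.

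**2. Signals: a parity obstruction.** Let $C=R$ and $n=K-1\ge2$, and put $g=(z+2)^n$. For small $\delta>0$, define

$$
U=\operatorname{diag}\big(z(z+2)^{n-2},g,\dots,g\big),\qquad U^\circ=\operatorname{diag}\big((z^2+\delta)(z+2)^{n-2},g,\dots,g\big).
$$

Their spectra satisfy $S^\circ\to S$ as $\delta\to0$. Fix $r>0$ such that $\det S'$ has no zero on $|z|=\frac14$ whenever $\|S'-S\|\le r$. Let $\mathcal O$ be the set of banks $U'$ such that $\|S'-S\|<r$ and $\det U'$ has exactly one zero, with multiplicity, in $|z|<\frac14$.

The set $\mathcal O$ is bounded and open, and it contains $U$. By the argument principle, the zero count is one throughout $\overline{\mathcal O}$, and $\|S'-S\|=r$ on the boundary.

Suppose $U'$ has spectrum $S^\circ$. The coefficient of $z^{Rn}$ in $\det S^\circ$ is nonzero, and $\deg\det U'\le Rn$. Hence $\det U'(0)\ne0$. The only possible zeros of $\det U'$ in the disc are then $\pm i\sqrt\delta$. Since $\det U'$ is real, their number is even. Thus $U'\notin\overline{\mathcal O}$.

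**3. Signals: the local minimum.** Make $S^\circ$ uniquely optimal by Lemma 7 with $\Phi=0$. The vector $a$ does not depend on $\delta$. By (3), $F(U)-f(S^\circ)\to0$ as $\delta\to0$, while $F-f(S^\circ)$ stays bounded away from zero on $\partial\mathcal O$. For small $\delta$, therefore,

$$
F(U^\circ)<\min_{\overline{\mathcal O}}F<\min_{\partial\mathcal O}F .
$$

So $F$ has a suboptimal local minimum in $\mathcal O$, which gives one of $J$. Both inequalities persist for nearby labels. ∎

**Interpretation.** For signals, the weight-decay form of the hypothesis in [10] fails at $C=R$ and holds for almost all labels from $C=R+1$ on. For images, no threshold independent of the kernel size is possible.

## 6 The Landscape for Worst-Case Labels

### 6.1 Planting a Local Minimum

The next lemma adapts the method of [3, Lemma 2.4] to weight decay. For a subspace $\mathcal N\subseteq\mathcal F$, let $\mathcal N^2=\operatorname{span}\{qq'^*+q'q^*:q,q'\in\mathcal N\}$. Positivity and kernels of a functional $\Phi$ refer to the form $p\mapsto\Phi(pp^*)$ on $\mathcal F$.

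**Lemma 10 (Planting).** *Let $\Phi_0,\Phi_1$ be positive semidefinite, with $\ker\Phi_0=\mathcal N\oplus\mathbb Rp$, $\mathcal N\subseteq\ker\Phi_1$ and $\Phi_1(pp^*)>0$. Suppose $U\in\mathcal N^C$ satisfies*

$$
(Ue)p^*+p(Ue)^*\notin\mathcal N^2\qquad\text{for all nonzero }e\in\mathbb R^C. \tag{4}
$$

*Then $(U,V(U))$ is a suboptimal local minimum for some labels.*

*Proof.* We may take $p\perp\mathcal N$. Let $\pi$ be the orthogonal projection of $\mathcal E$ onto $(\mathcal N^2)^\perp$. For $\Delta\in(\mathcal N^\perp)^C$, consider the form

$$
\Phi_0(\Delta\Delta^*)+\|\pi\,\partial_U\Delta\|^2 .
$$

Its first term vanishes only when $\Delta=pe^\top$. By (4), the form is positive definite. It remains so when $\Phi_0$ is replaced by $\Phi=\Phi_0-\eta\Phi_1$, for small $\eta>0$.

Write a bank near $U$ as $U_1+\Delta$, with $U_1\in\mathcal N^C$ and $\Delta\in(\mathcal N^\perp)^C$. Its change of spectrum $E$ satisfies

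$$
\Phi(E)=\Phi(\Delta\Delta^*),\qquad \pi E=\pi\,\partial_U\Delta+o(\|\Delta\|)
$$

as the bank tends to $U$. Hence $\Phi(E)+\|E\|^2\ge0$ near $U$.

Apply Lemma 7. Near $U$, the second term in the bracket of (3) is at least $c\|E\|^2$, where $c>0$ does not depend on $\epsilon$. Taking $\epsilon\le c$ makes $U$ a local minimum of $F$. Since $\Phi(pp^*)<0$, adding a small multiple of $p$ as a new channel lowers the objective. ∎

### 6.2 The Worst-Case Threshold

**Theorem 11 (Thresholds for All Labels).** *We always have $C_{\rm all}\le RP$. Moreover:*

*(a) If $R\ge2$, then $C_{\rm all}>(R-1)P$.*

*(b) If $R=1$ and $d\ge2$, then $C_{\rm all}>\big\lfloor\frac12\lfloor K_1/2\rfloor\prod_{i\ge2}(K_i-1)\big\rfloor$.*

*(c) If $d=1$ and $K\ge3$, then $C_{\rm all}=\max\{2,(R-1)K+1\}$.*

*Proof.* If $C\ge RP$, the filters of an SOSP are either dependent or span $\mathcal F$. In the second case $\tau=0$. Lemma 1(c) applies in both cases.

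For the lower bounds, put $p_i=1+z_i^{K_i-1}$ and $p_0=\prod_ip_i$. The roots of each $p_i$ are simple and lie on the unit circle. Integrals below are sums of Haar integrals over the components of a zero set in the unit torus.

**1. An ignored input channel.** Let $\mathcal N$ consist of the filters whose last coordinate is zero, and let $p=p_0e_R$. Set

$$
\Phi_0(E)=\int_{\{p_0=0\}}E_{RR},\qquad\Phi_1(E)=(E_0)_{RR}.
$$

A filter lies in $\ker\Phi_0$ exactly when its last coordinate is divisible by $p_0$. By degree, that coordinate is then a scalar multiple of $p_0$.

Take any $C\le(R-1)P$ independent filters in $\mathcal N$. Every element of $\mathcal N^2$ has zero last row, whereas the last row in (4) is $p_0(Ue)^*\ne0$. Lemma 10 proves (a).

**2. A common factor.** Let $R=1$ and $d\ge2$. Choose a real polynomial $g_1(z_1)$ of degree $\lceil K_1/2\rceil$ whose roots are simple, lie on the unit circle and avoid those of $p_1$. Put $g=g_1\prod_{i\ge2}(1-z_i)$. Let $\mathcal N$ consist of the filters divisible by $g$, let $p=p_0$, and set

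$$
\Phi_0(E)=\int_{\{g=p=0\}}E,\qquad\Phi_1(E)=\int_{\{g=0\}}E .
$$

Let $u\in\ker\Phi_0$. On a component $\{z_i=\alpha\}$ of $\{g=0\}$, the filter $u$ is divisible by $\prod_{j\ne i}p_j$, so it is a constant multiple of $p$ there. Components with different $i$ meet at points where $p\ne0$. Hence all these constants agree, and by conjugation their common value is real. Thus $\ker\Phi_0=\mathcal N\oplus\mathbb Rp$.

We have $g^*=\sigma\cdot(\text{monomial})\cdot g$ for a sign $\sigma$. Write $u\in\mathcal N$ as $gh$. The coefficients of $h$ fill a box of size $\lfloor K_1/2\rfloor\times(K_2-1)\times\dots\times(K_d-1)$. If $h^{\rm rev}$ denotes reversal in this box, then

$$
up^*+pu^*=(\text{monomial})\cdot g\,p\,(h+\sigma h^{\rm rev}).
$$

Restrict to $h^{\rm rev}=\sigma h$. This space has dimension at least half the size of the box, rounded down.

Every element of $\mathcal N^2$ is divisible by $g^2$. If $gph$ is divisible by $g^2$, then $g_1$ divides $h$, and $h=0$ by degree. So any independent filters $gh$ of this kind satisfy (4). This proves (b).

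**3. The exact threshold for signals.** The lower bound is (a) when $R\ge2$, and Theorem 9(a) when $R=1$.

For the upper bound, let $C\ge\max\{2,(R-1)K+1\}$, so that $C>R$. We may assume that the filters of the SOSP are independent. Suppose $\det(UU^*)\equiv0$. Then $\xi U=0$ for a nonzero polynomial row $\xi$, say with $\xi_j\ne0$. The map $u\mapsto\xi u$ is injective on the filters supported on coordinate $j$. Its kernel therefore has dimension at most $(R-1)K<C$, a contradiction. Hence $\det(UU^*)\not\equiv0$, and Proposition 4 and Lemma 1(c) apply. ∎

### 6.3 Comparison of Regimes

The table collects the thresholds for kernels of side $K\ge3$.

| Inputs | Almost all labels | All labels |
|---|---|---|
| Signals, $R=1$ | $2$ | $2$ |
| Signals, $R\ge2$ | $R+1$ | $(R-1)K+1$ |
| Images, $R\le2$ | $\Theta(K)$ | $\Theta(K^2)$ |
| Images, $R\ge3$ | $RK$ or $RK+1$ | from $(R-1)K^2+1$ to $RK^2$ |

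For color images with $7\times7$ kernels, 22 channels suffice for almost all labels and 20 do not. Some labels still produce spurious local minima with 98 channels.

## 7 Conclusion: Two Scales of Overparameterization

**1. Typical labels cost at most one spare channel.** For signals and for color images, the landscape becomes benign within one channel of the width needed to represent every optimal spectrum.

**2. Worst-case labels cost a constant fraction of the patch dimension.** In each fixed dimension, the only exception is a one-dimensional input with a single channel.

**3. The mechanism extends beyond convolution.** Theorem 2 applies to every factorized model with linear measurements and a linear cost.

**Outlook.** We have not closed the one-channel gap for color images, nor found the exact constants in the other image entries of the table. We also do not address whether Theorem 5 is sharp for $d\ge3$. A quantitative transfer theorem would be needed to turn Corollary 6 into a bound on training time.

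## Appendix A Proof of Proposition 4 (Full-Rank Banks)

Put $n=K-1$, $\mathcal R=\mathbb R[z,z^{-1}]$ and $\mathcal M=U\mathcal R^C$.

**1. Normalization.** For $\theta\in(-1,1)$, let $\phi(z)=(z+\theta)/(1+\theta z)$. The maps

$$
p\mapsto(1+\theta z)^n\,p\circ\phi,\qquad E\mapsto(1+\theta z)^n(1+\theta/z)^n\,E\circ\phi
$$

are linear bijections of $\mathcal F$ and $\mathcal E$. They respect the products $pq^*+qp^*$, because $\phi(1/z)=1/\phi(z)$. Transporting $T$ along them preserves the hypotheses and the conclusion.

The extreme coefficients of the new bank are $U(\theta)$ and $\theta^nU(1/\theta)$. Both have rank $R$ for all but finitely many $\theta$. We therefore assume that $U_0$ and $U_n$ have full row rank.

**2. Degree reduction.** We claim that if $\Delta\in\mathcal R^{R\times C}$ and $\partial_U\Delta\in\mathcal E$, then $\Delta-U\Omega\in\mathcal F^C$ for some $\Omega=-\Omega^*\in\mathcal R^{C\times C}$. Note that $\partial_U(U\Omega)=0$ for every such $\Omega$.

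Suppose the exponents of $\Delta$ lie in $[-j,n+j]$, with $j\ge1$. Let $A$ and $B$ be its coefficients at $n+j$ and $-j$. The coefficient of $z^{n+j}$ in $\partial_U\Delta$ vanishes, so $U_nB^\top+AU_0^\top=0$. With $+$ denoting the pseudoinverse, put

$$
\Xi=U_n^+A-(I-U_n^+U_n)B^\top(U_0^\top)^+ .
$$

Then $U_n\Xi=A$ and $U_0\Xi^\top=-B$. Subtracting $U(\Xi z^j-\Xi^\top z^{-j})$ removes both extreme coefficients of $\Delta$. Induction on $j$ proves the claim.

**3. Extension of the form.** By hypothesis, $T$ vanishes on $\partial_U\mathcal F^C$. By Step 2, it vanishes on $\mathcal E\cap\partial_U\mathcal R^{R\times C}$. It therefore extends to a linear functional on all self-adjoint Laurent matrices that vanishes on $\partial_U\mathcal R^{R\times C}$.

This extends $\tau$ to $\mathcal R^R$, with $\tau(hp,q)=\tau(p,h^*q)$ for $h\in\mathcal R$. The kernel $\mathcal J$ of the extended form is thus a submodule. It contains $\mathcal M$, since $(Ux)q^*+q(Ux)^*=\partial_U(qx^*)$.

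We need two further facts.

- Because $U_0$ and $U_n$ are onto, cancelling extreme coefficients gives $\mathcal R^R=\mathcal F+\mathcal M$. So a filter that is $\tau$-orthogonal to $\mathcal F$ lies in $\mathcal J$.
- We have $\det(UU^*)\,\mathcal R^R\subseteq\mathcal M$. So $\mathcal R^R/\mathcal J$ is finite-dimensional.

**4. A definite weighted form.** Since $C>R$, there is a nonzero $m\in\mathcal R^C$ with $Um=0$. After dividing by their greatest common divisor, the entries of $m$ generate $\mathcal R$. Put $\mu=\sum_cm_cm_c^*$.

For any $p\in\mathcal R^R$ we have $\partial_U(pm^*)=0$. Step 2 turns $pm^*$ into some $\Delta\in\mathcal F^C$ with $\partial_U\Delta=0$ and $\Delta_c\equiv m_c^*p\pmod{\mathcal M}$. By (S),

$$
\tau(\mu p,p)=\sum_c\tau(m_c^*p,m_c^*p)=T(\Delta\Delta^*)\ge0. \tag{5}
$$

If equality holds, then every $m_c^*p$ lies in $\mathcal J$, and hence $p\in\mathcal J$.

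**5. Removing the weight.** By the equality case of (5), multiplication by $\mu$ is injective on $\mathcal R^R/\mathcal J$. It is therefore surjective. Given $p$, write $p\equiv\mu q\pmod{\mathcal J}$. Then (5) gives

$$
\tau(p,p)=\tau(\mu q,\mu q)=\sum_c\tau(\mu\,m_cq,\;m_cq)\ge0.\qquad∎
$$

## Appendix B Proof of Proposition 8 (An Incompressible Spectrum)

We follow Scheiderer's method [19] of imposing real zeros until the Gram matrix is unique. For Hermitian squares, scalar zeros leave the antisymmetric part of the Gram matrix undetermined. We remove this freedom by coupling the input channels in a cycle.

**1. Coordinates.** Substitute $z_1=\frac{1+is}{1-is}$ and $z_2=\frac{1+it}{1-it}$, and clear denominators. Filters become the complex polynomial vectors of the same bidegree bounds that satisfy

$$
\overline{u(-s,-t)}=u(s,t)\qquad(s,t\in\mathbb R). \tag{6}
$$

Two banks have equal spectra exactly when their sums $\sum_cu_c\bar u_c^\top$ agree on $\mathbb R^2$.

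Let $n=k-1$, and let $\mathcal B$ be the space of complex polynomials of bidegree at most $(n,n)$. Put

$$
\alpha=s-t,\qquad\beta=st,\qquad\gamma=s+t,
$$

so that $\gamma^2=\alpha^2+4\beta$. Let $\Pi_j$ be the polynomials in $\alpha,\beta$ of total degree at most $j$. The involution $(s,t)\mapsto(-t,-s)$ fixes $\alpha$ and $\beta$ and negates $\gamma$. The words *even* and *odd* refer to this involution. A dimension count gives $\mathcal B=\Pi_n\oplus\gamma\Pi_{n-1}$.

**2. Lines and nodes.** Let $\mathsf A=\{-n,-n+2,\dots,n\}$, which has $k$ elements, and let $\kappa_r=5n^2r$ for $1\le r\le R$. For distinct $a,b\in\mathsf A$, define

$$
l_{r,a}=\beta+a\alpha-a^2-\kappa_r,\qquad f_{r,a}=\prod_{a'\ne a}l_{r,a'},\qquad f_{r,ab}=\prod_{a'\ne a,b}l_{r,a'} .
$$

The lines $l_{r,a}=0$ and $l_{r,b}=0$ meet at the *$r$-node* $(\alpha,\beta)=(a+b,\ \kappa_r-ab)$. At this node,

$$
l_{r',a'}=-(a'-a)(a'-b)+\kappa_r-\kappa_{r'} . \tag{7}
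$$

So no third line of family $r$, and no line of another family, passes through it. Up to scale, the $\binom k2$ polynomials $f_{r,ab}$ are therefore a Lagrange basis of $\Pi_{n-1}$ for the $r$-nodes. Let $I_r$ denote interpolation at these nodes by elements of $\Pi_{n-1}$.

At an $r$-node, $\gamma^2=(a-b)^2+4\kappa_r>0$. Each node thus has two real preimages $(s,t)$, with opposite values of $\gamma$. Let $\mathcal P_r$ be the set of all these preimages. It is invariant under $(s,t)\mapsto(-s,-t)$.

Evaluation on $\mathcal P_r$ is bijective on $\Pi_{n-1}\oplus\gamma\Pi_{n-1}$, so its kernel in $\mathcal B$ has dimension $k$. The $f_{r,a}$ lie in this kernel. They form a basis of it, because only $f_{r,a}$ survives restriction to the line $l_{r,a}=0$.

**3. The coupled space.** With channel indices taken modulo $R$ and $\epsilon$ real, define

$$
\mathcal N_\epsilon=\{u\in\mathcal B^R:\ u_r=i\epsilon\gamma\,u_{r+1}\text{ on }\mathcal P_r\text{ for all }r\}.
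$$

Let $(\mathcal Lu)_r$ be the interpolant of $i\gamma u_{r+1}$ on $\mathcal P_r$ in $\Pi_{n-1}\oplus\gamma\Pi_{n-1}$. For small $\epsilon$, we have $\mathcal N_\epsilon=(I-\epsilon\mathcal L)^{-1}\mathcal N_0$. This gives a basis of $Rk$ vectors,

$$
u^{r,a}=f_{r,a}\,e_r+i\epsilon\gamma\,(I_{r-1}f_{r,a})\,e_{r-1}+O(\epsilon^2).
$$

For a complex $Rk\times Rk$ matrix $c$, put

$$
\Psi_\epsilon(c)=\sum c^{rr'}_{ab}\;u^{r,a}\,\big(\overline{u^{r',b}}\big)^\top .
$$

**4. Relations at $\epsilon=0$.** Suppose $\Psi_0(c)=0$, that is, $\sum_{a,b}c^{rr'}_{ab}f_{r,a}f_{r',b}=0$ for all $r,r'$.

For $r\ne r'$, restrict to the line $l_{r,a}=0$. There $\sum_bc^{rr'}_{ab}/l_{r',b}=0$, where

$$
l_{r',b}=(b-a)(\alpha-a-b)+\kappa_r-\kappa_{r'} .
$$

For $b=a$ this is a nonzero constant. The remaining functions have distinct roots, since a common root for $b\ne b'$ would require $\kappa_r-\kappa_{r'}=-(b-a)(b'-a)$, and the right side has modulus at most $4n^2$. Their reciprocals are thus independent, and $c^{rr'}=0$.

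For $r=r'$, the same restriction gives $c^{rr}_{aa}=0$. Dividing the identity by $\prod_al_{r,a}$ then gives $\sum_{a<b}(c^{rr}_{ab}+c^{rr}_{ba})f_{r,ab}=0$. Hence $c$ is block diagonal and antisymmetric.

**5. Coupling removes the relations when $R\ge3$.** The odd part of $\Psi_0$ is zero. So the linear map

$$
c\mapsto\big(\Psi_\epsilon(c)_{\rm even},\ \epsilon^{-1}\Psi_\epsilon(c)_{\rm odd}\big)
$$

has a limit as $\epsilon\to0$. We show that the limit is injective. It then follows that $\Psi_\epsilon$ is injective for small $\epsilon\ne0$.

Let $c$ lie in the kernel of the limit. By Step 4, it is block diagonal and antisymmetric. At first order, block $r$ contributes only to the entries $(r,r-1)$ and $(r-1,r)$. Since $R\ge3$, different blocks contribute to different entries. Entry $(r,r-1)$ gives

$$
\sum_af_{r,a}\,I_{r-1}(l_{r,a}h_a)=0,\qquad h_a=\sum_{b\ne a}c^{rr}_{ab}f_{r,ab}\in\Pi_{n-1}.
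$$

Restriction to $l_{r,a}=0$ shows that $I_{r-1}(l_{r,a}h_a)=l_{r,a}q_a$ for some $q_a\in\Pi_{n-2}$, where $\Pi_{-1}=\{0\}$. By (7), $l_{r,a}$ is nonzero at the $(r-1)$-nodes. So $h_a=q_a$ at those nodes, and uniqueness of interpolation gives $h_a=q_a$ identically.

The part of $h_a$ of degree $n-1$ therefore vanishes:

$$
\sum_{b\ne a}c^{rr}_{ab}\prod_{a'\ne a,b}(\beta+a'\alpha)=0 .
$$

Evaluating at $(\alpha,\beta)=(1,-b)$ gives $c^{rr}_{ab}=0$. Thus $c=0$.

**6. The spectrum.** Take a small $\epsilon\ne0$ if $R\ge3$, and $\epsilon=0$ if $R\le2$. The space $\mathcal N_\epsilon$ is invariant under the conjugation $u\mapsto\overline{u(-s,-t)}$. It therefore has a basis satisfying (6), which is a bank of $Rk$ real filters. The spectrum of this bank is $\Psi_\epsilon(c^\circ)$ for a positive definite Hermitian matrix $c^\circ$.

Let $v_1,\dots,v_C$ be filters with the same spectrum. Comparing degrees in the trace shows that each $v_j$ lies in $\mathcal B^R$. Each defining condition of $\mathcal N_\epsilon$ has the form $\xi^\top u(s,t)=0$ at a real point. The spectrum determines $\sum_j|\xi^\top v_j(s,t)|^2$, so this sum is zero. Hence every $v_j$ lies in $\mathcal N_\epsilon$, and the spectrum equals $\Psi_\epsilon(c)$ for some $c$ of rank at most $C$.

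If $R\ge3$, Step 5 gives $c=c^\circ$, so $C\ge Rk$. If $R\le2$, Step 4 gives $c+c^\top=c^\circ+(c^\circ)^\top$, which is positive definite, so $2C\ge Rk$. ∎
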